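# Tractability of Minimum Kernel Discrepancy Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quasi Monte Carlo, summability of the weights of a product kernel is the classical condition for error bounds that do not depend on the dimension. This article asks what is required of the weights when the same discrepancy is minimised to fit a statistical model, and shows that summability is replaced by hypercontractivity. For models with $p$ parameters and smoothness $s$, and data with a bounded density, the worst-case error is free of the dimension when $p/s$ is below the hypercontractivity exponent of the kernel, while exponentially many data are needed when $p/s$ is above it. The exact exponent of convergence is obtained, and for Korobov kernels with limiting weight $\gamma$ the threshold is $p/s=1+1/\gamma$.

## 1 Introduction

A central achievement of quasi Monte Carlo is a precise account of when high dimension is harmless. Sloan and Woźniakowski (1998, 2001) attached a weight $\gamma_j$ to each coordinate of a Sobolev or Korobov kernel. They showed that the number of points needed for a small discrepancy is bounded independently of the dimension $d$ exactly when $\sum_j\gamma_j<\infty$. If the weights do not tend to zero, exponentially many points are needed. Summability has a price, since the discrepancy is then almost blind to all but the leading coordinates.

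In statistics the points are given, and a model is fitted to them by minimising the discrepancy. Oates (2022) presented the two problems side by side, and suggested that weighted kernels might improve the dimension dependence of such estimators. His consistency proof, like the standard finite-sample bounds, first shows that the data themselves have small discrepancy. Any argument of this kind inherits the need for summable weights. This raises a question: *does the estimator need summable weights, and if not, what takes their place?*

The answer is a threshold on the number of parameters. For example, take a Korobov kernel with every weight equal to $1/10$, data with a bounded density, and models that are Lipschitz in $p$ parameters. No dataset of subexponential size has small discrepancy from the uniform distribution. Nevertheless, the worst-case estimation error, uniformly over all dimensions, is $n^{-1/2+o(1)}$ for $p\le9$ and $n^{-10/21+o(1)}$ for $p=10$. For $p=11$ polynomially many data suffice, and for $p\ge12$ exponentially many are needed. The last statement holds even for identifiable models whose asymptotic covariance does not depend on $d$.

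Section 2 defines the problem and Section 3 evaluates the threshold for three families of kernels. The main results, Theorems 10 and 11, are proved in Section 4. Section 5 lists questions that remain.

## 2 Kernels, Weights, and Estimators

Notation is fixed in Section 2.1. Weighted kernels and their hypercontractivity exponent are introduced in Section 2.2, and the estimation problem in Section 2.3.

### 2.1 Set-Up and Notation

All kernels are jointly measurable and have separable reproducing kernel Hilbert spaces. The norm and inner product of $\mathcal H(k)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $Qh:=\int h\,\mathrm dQ$. The *kernel mean element* $\mu_k(Q)$ is defined by $Qh=\langle h,\mu_k(Q)\rangle$. It is assumed to exist for every distribution considered, which is automatic when $k$ is bounded. The *kernel discrepancy* is $D_k(P,Q)=\|\mu_k(P)-\mu_k(Q)\|$.

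A single coordinate takes values in a probability space $(\mathcal Y,\nu)$. Fix a kernel $c$ on $\mathcal Y$ that is

- *bounded*: $c_0:=\sup_x c(x,x)<\infty$
- *centred*: $\int c(x,y)\,\mathrm d\nu(y)=0$ for all $x$
- *normalised*: its integral operator on $L^2(\nu)$ has largest eigenvalue $1$.

Write $\|\cdot\|_c$ for the norm of $\mathcal H(c)$. Each $g\in\mathcal H(c)$ has mean zero, with $\|g\|_{L^2}\le\|g\|_c$ and $\sup|g|^2\le c_0\|g\|_c^2$. Let $\phi$ be a leading eigenfunction, with $\|\phi\|_{L^2}=\|\phi\|_c=1$.

### 2.2 Weighted Kernels

On $\mathcal X=\mathcal Y^d$, with reference distribution $U=\nu^{\otimes d}$, let
$$
k(x,y)=\prod_{j=1}^d\bigl(1+\gamma_j\,c(x_j,y_j)\bigr),\qquad 1\ge\gamma_1\ge\gamma_2\ge\dots>0,\qquad\gamma:=\lim_j\gamma_j. \tag{1}
$$
The space $\mathcal H(k)$ is a tensor product. Its $j$th factor consists of the functions $a+g$, with $a\in\mathbb R$ and $g\in\mathcal H(c)$, and has squared norm $a^2+\gamma_j^{-1}\|g\|_c^2$. Here $\mu_k(U)=1$ has unit norm, which is the usual normalisation in quasi Monte Carlo, and
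$$
D_k(Q,U)^2=\|\mu_k(Q)\|^2-1. \tag{2}
$$
The sum of the weights above a level $\tau$ is denoted
$$
S(\tau):=\sum_{j\le d}\gamma_j\,\mathbf 1\{\gamma_j>\tau\}.
$$

For $\gamma>0$, the *hypercontractivity exponent* $t_\star$ is the supremum of those $t\ge2$ for which
$$
\|a+g\|_{L^t(\nu)}^2\le a^2+\gamma^{-1}\|g\|_c^2\qquad\text{for all }a\in\mathbb R,\ g\in\mathcal H(c). \tag{3}
$$
For $\gamma=0$ we set $t_\star=\infty$. This definition involves only one coordinate.

**Proposition 1.** *If $\gamma>0$ then $\max\{2,\,1+1/(c_0\gamma)\}\le t_\star\le1+1/\gamma$, and (3) holds at $t=t_\star$.*

*Proof.* For $t=2$, (3) follows from orthogonality and $\gamma\le1$. For any $t\ge2$, Theorem 12 in the appendix gives
$$
\|a+g\|_{L^t}^2\le a^2+(t-1)c_0\|g\|_c^2, \tag{4}
$$
which completes the lower bound. The upper bound follows from $\|1+\epsilon\phi\|_{L^t}^2=1+(t-1)\epsilon^2+O(\epsilon^3)$. Finally, the $L^t$ norm of a bounded function is continuous in $t$. ∎

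### 2.3 Minimum Kernel Discrepancy Estimators

Let $X_1,\dots,X_n$ be independent draws from $P$, with empirical distribution $P_n$. Models are indexed by $\Theta=[0,1]^p$, with the maximum norm $|\cdot|$. For $s>0$ and $\bar s=\lceil s\rceil-1$, their smoothness is described as follows:

**A1** The map $\theta\mapsto\mu_k(P_\theta)$ has continuous partial derivatives up to order $\bar s$. Those of orders $1,\dots,\bar s$ have norm at most $1$, and those of order $\bar s$ are Hölder continuous with exponent $s-\bar s$ and constant $1$.

For $s=1$ this says that $D_k(P_\theta,P_\vartheta)\le|\theta-\vartheta|$. Let $\theta_n$ minimise $D_k(P_n,P_\theta)$, let $\theta_\star$ minimise $D_k(P,P_\theta)$, and define the *excess discrepancy*
$$
\Delta_n:=D_k(P,P_{\theta_n})-D_k(P,P_{\theta_\star}).
$$
Fix $B\ge1$. For the kernel (1), the *worst-case estimation error* is
$$
e(n,d):=\sup\mathbb E[\Delta_n].
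$$
The supremum is over all models satisfying **A1**, all $P$ with $\mathrm dP/\mathrm dU\le B$, and all measurable choices of $\theta_n$. The model may be misspecified, and its members need not have densities.

The triangle inequality gives $\Delta_n\le2D_k(P_n,P)$, and hence the standard bound
$$
e(n,d)\le\frac2{\sqrt n}\prod_{j=1}^d(1+c_0\gamma_j)^{1/2}. \tag{5}
$$
The right-hand side is bounded in $d$ only for summable weights.

## 3 Applications

The behaviour of $e(n,d)$ is decided by comparing $p/s$ with $t_\star$. This section computes $t_\star$ for periodic data (Section 3.1), non-periodic data (Section 3.2), and binary data (Section 3.3).

### 3.1 Korobov Kernels

Let $\nu$ be uniform on $[0,1)$ and let $c(x,y)=\sum_{m\ne0}|m|^{-2\alpha}e^{2\pi\mathrm im(x-y)}$, with $\alpha>1/2$.

**Proposition 2.** *For every $\alpha>1/2$ we have $t_\star=1+1/\gamma$.*

*Proof.* By Proposition 1 we may assume $0<\gamma<1$, and it suffices to prove (3) for $t=1+1/\gamma$. For $m\ge1$, the coefficients in Theorem 13 satisfy
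$$
b_m\le(t-1)\prod_{i=1}^{m-1}\frac{i+1}{i}=\frac m\gamma\le\frac{m^{2\alpha}}\gamma.
$$
Since $\|g\|_c^2=\sum_{m\ne0}|m|^{2\alpha}|\hat g(m)|^2$, that theorem gives (3). ∎

Theorem 10 then reads as follows, whatever the smoothness $\alpha$ of the kernel:

| Limiting weight | Worst-case behaviour |
|---|---|
| $\gamma(p+s)\le s$ | $\sup_de(n,d)=n^{-1/2+o(1)}$ |
| $\gamma(p-s)<s<\gamma(p+s)$ | $\sup_de(n,d)=n^{-s/(s+\gamma(p+s))+o(1)}$ |
| $\gamma(p-s)=s$ | subexponentially many data suffice |
| $\gamma(p-s)>s$ | exponentially many data are needed |

For comparison, recall the classical lower bound for point sets. The difference between $k$ and the non-negative kernel $\prod_j(1+\gamma_j\cos2\pi(x_j-y_j))$ is positive semi-definite. Keeping only the diagonal terms of the latter in (2) shows that every set of $n$ points satisfies
$$
D_k(P_n,U)^2\ge\frac1n\prod_{j=1}^d(1+\gamma_j)-1. \tag{6}
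$$
So when $\gamma>0$, the first two rows describe an estimator that is accurate although the discrepancy of the data is exponentially large.

### 3.2 Sobolev Kernels

Let $\nu$ be uniform on $[0,1]$ and $c(x,y)=2\sum_{m\ge1}m^{-2}\cos(\pi mx)\cos(\pi my)$, so that $\|g\|_c^2=\pi^{-2}\int_0^1g'(x)^2\,\mathrm dx$. This gives the unanchored Sobolev space with dominating mixed smoothness one. The tent map $x\mapsto1-|2x-1|$ preserves $\nu$ and turns $\cos(\pi mx)$ into $\cos(2\pi mx)$; see Dick et al. (2014). Composition with it therefore embeds $\mathcal H(c)$ isometrically in the Korobov space with $\alpha=1$, and preserves $L^t$ norms. Propositions 1 and 2 give $t_\star=1+1/\gamma$, so the same table applies.

### 3.3 Binary Data

Let $\nu$ be uniform on $\{-1,1\}$ and $c(x,y)=xy$. Then $c_0=1$, and Proposition 1 again gives $t_\star=1+1/\gamma$, which is the inequality of Bonami (1970). For equal weights $\gamma<1$, the kernel is proportional to $\{(1-\gamma)/(1+\gamma)\}^{H(x,y)}$, where $H$ is the Hamming distance. Thus a length scale of order $p$ suffices for Lipschitz models, whereas (5) calls for a length scale of order $d$.

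## 4 Non-Asymptotic Theory

Upper bounds are established in Section 4.1, and hard models are constructed in Section 4.2. These are combined for fixed $p$ in Section 4.3 and for growing $p$ in Section 4.4. Earlier work is discussed in Section 4.5. Throughout,
$$
\beta:=p/s,\qquad h_\theta:=\mu_k(P_\theta)-\mu_k(P),\qquad Z:=\mu_k(P_n)-\mu_k(P),
$$
so that $\theta_n$ minimises
$$
F(\theta):=\|h_\theta\|^2-2\langle h_\theta,Z\rangle.
$$
Constants $C$ may change from line to line, but never depend on $n$ or $d$.

### 4.1 Upper Bounds

Until Lemma 7 the kernel is arbitrary, and may be unbounded. In place of a condition on $k(x,x)$, we assume:

**A2** There are $t\in[2,\infty)$ and $\sigma\ge1$ such that $\|h\|_{L^t(P)}\le\sigma\|h\|$ for all $h\in\mathcal H(k)$.

**Lemma 3** (Finite maxima). *Assume **A2**. If $\|f_1\|,\dots,\|f_N\|\le1$, then*
$$
\mathbb E\max_{l\le N}|\langle f_l,Z\rangle|\le4\sigma\log(2N)\bigl(n^{-1/2}+N^{1/t}n^{1/t-1}\bigr).
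$$

*Proof.* We have $\langle f_l,Z\rangle=(P_n-P)f_l$. Split each $f_l$ at the level $y=\sigma(nN)^{1/t}$. The parts $f_l\mathbf 1\{|f_l|>y\}$ contribute at most $2N\sigma^ty^{1-t}=2y/n$. By Theorem 14, the remaining parts contribute at most $\sigma\sqrt{2\log(2N)/n}+2y\log(2N)/(3n)$. Adding these gives the result. ∎

For each $l\ge0$, partition $\Theta$ into $2^{lp}$ nested dyadic cubes. Let $T_l(\theta)$ be the Taylor polynomial of $h_\theta$, of degree $\bar s$, about the centre of the cube containing $\theta$. Under **A1**,
$$
\|h_\theta-T_l(\theta)\|\le\kappa2^{-ls}.
$$
To each cube attach the subspace of $\mathcal H(k)$ spanned by its Taylor coefficients and those of its parent, if it has one. This subspace has dimension at most $K$. The constants $\kappa$ and $K$ depend only on $(p,s)$, and for $s=1$ we can take $\kappa=1$ and $K=2$.

Let $W_l$ be the largest norm of the orthogonal projection of $Z$ onto one of the subspaces at level $l$, and put
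$$
R_L:=\kappa(1+2^s)\sum_{l\ge L}2^{-ls}W_l.
$$

**Lemma 4** (Chaining). *Assume **A1**, **A2**. For all $\theta\in\Theta$ and all integers $L,l\ge0$,*
$$
|\langle h_\theta,Z\rangle|\le\|h_\theta\|W_L+R_L, \tag{7}
$$
$$
\Delta_n\le2W_L+2\sqrt{R_L}, \tag{8}
$$
$$
\mathbb E[W_l]\le C\sigma p(l+1)\bigl(n^{-1/2}+2^{lp/t}n^{1/t-1}\bigr), \tag{9}
$$
*where $C$ depends only on $K$.*

*Proof.* Write $h_\theta=T_L(\theta)+\sum_{l>L}[T_l(\theta)-T_{l-1}(\theta)]$. The first term lies in a subspace at level $L$ and has norm at most $\|h_\theta\|+\kappa2^{-Ls}$. The $l$th summand lies in a subspace at level $l$ and has norm at most $\kappa(1+2^s)2^{-ls}$. This proves (7).

Let $\Sigma=\|h_{\theta_n}\|+\|h_{\theta_\star}\|$. From $F(\theta_n)\le F(\theta_\star)$ and (7),
$$
\Delta_n\Sigma=\|h_{\theta_n}\|^2-\|h_{\theta_\star}\|^2\le2\Sigma W_L+4R_L.
$$
Since $\Sigma\ge\Delta_n\ge0$, it follows that $\Delta_n^2\le2\Delta_nW_L+4R_L$, which implies (8).

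For (9), apply Lemma 3 to the union of orthonormal bases of the subspaces at level $l$. There are at most $K2^{lp}$ vectors, and $W_l$ is at most $\sqrt K$ times the resulting maximum. ∎

**Theorem 5** (Oracle inequality). *Assume **A1**, **A2** with $t>\beta$. Then, for a constant $C=C(p,s,t)$,*
$$
\mathbb E[\Delta_n]\le C\sigma\,n^{-\rho(t)}\log(2n),\qquad\rho(t):=\min\Bigl\{\frac12,\frac{t-1}{t+\beta}\Bigr\}.
$$

*Proof.* Write $\rho=\rho(t)$ and take $L=\lceil(\rho/s)\log_2n\rceil$. Then $2^{-Ls}\le n^{-\rho}$, and $2^{Lp/t}n^{1/t-1}\le Cn^{-\rho}$ because $\rho(t+\beta)\le t-1$. From (9), $\mathbb E[W_L]\le C\sigma n^{-\rho}\log(2n)$. Since $s>p/t$, summing (9) gives $\mathbb E[R_L]\le C\sigma n^{-2\rho}\log(2n)$. The result follows from (8) and Jensen's inequality. ∎

For identifiable models the full parametric rate is obtained.

**Theorem 6** (Root-$n$ consistency). *Assume **A1** with $s\ge1$, **A2** with $t>\beta$, and*

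**A3** *$P=P_{\theta_\star}$, and $D_k(P,P_\theta)\ge\lambda|\theta-\theta_\star|$ for some $\lambda>0$ and all $\theta\in\Theta$.*

*Then $\mathbb P(\sqrt n\,|\theta_n-\theta_\star|>u)\le C\sigma/u$ for all $u>0$, where $C=C(p,s,t,\lambda)$.*

*Proof.* Fix $L\ge0$. On the ball $|\theta-\theta_\star|\le2^{-L}$, (7) remains true if the $W_l$ are defined using only cubes that meet this ball. At level $l\ge L$ there are at most $2^{(l-L+2)p}$ such cubes. With these definitions, Lemma 3 gives
$$
\mathbb E[W_L]\le C\sigma n^{-1/2},\qquad\mathbb E[R_L]\le C\sigma2^{-L}n^{-1/2}.
$$
Suppose $2^{-L-1}<|\theta_n-\theta_\star|\le2^{-L}$. Then $\Delta_n=\|h_{\theta_n}\|\ge\lambda2^{-L-1}$, while $F(\theta_n)\le0$ gives $\Delta_n^2\le2\Delta_nW_L+2R_L$. Hence $W_L\ge\Delta_n/4$ or $R_L\ge\Delta_n^2/4$. By Markov's inequality this has probability at most $C\sigma2^Ln^{-1/2}$. Summing over those $L$ with $2^L<\sqrt n/u$ completes the proof. ∎

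From now on $k$ is the kernel (1). Let $\sigma_t\ge1$ be the norm of the embedding $\mathcal H(k)\subset L^t(U)$. If $\mathrm dP/\mathrm dU\le B$, then **A2** holds with $\sigma=B\sigma_t$.

**Lemma 7** (Embedding constants). *The following hold:*

1. *$\sigma_2=1$.*
2. *$\sup_d\sigma_t<\infty$ whenever $2\le t<t_\star$.*
3. *$\sigma_{t_\star}^2\le\prod_{j\le d}(\gamma_j/\gamma)$ if $\gamma>0$.*
4. *$\sigma_t^2\le\exp\{c_0S(1/(c_0(t-1)))\}$ for all $t\ge2$.*

*Proof.* Let $\sigma_{t,j}$ be the corresponding norm for the $j$th factor. We first show that $\sigma_t\le\prod_j\sigma_{t,j}$. Expand $h=\sum_ie_i(x_1)h_i(x_2,\dots,x_d)$ in an orthonormal basis $(e_i)$ of the first factor. Integrating over $x_1$, and then using the triangle inequality in $L^{t/2}$, gives
$$
\|h\|_{L^t}^2\le\sigma_{t,1}^2\Bigl\|\sum_ih_i^2\Bigr\|_{L^{t/2}}\le\sigma_{t,1}^2\sum_i\|h_i\|_{L^t}^2.
$$
The claim follows by induction on $d$.

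Part 1 follows from $\gamma_j\le1$, and part 3 from (3). We always have $\sigma_{t,j}^2\le1+c_0\gamma_j$, and (4) gives $\sigma_{t,j}=1$ when $(t-1)c_0\gamma_j\le1$. This proves part 4, and also part 2 when $\gamma=0$.

Finally, let $\gamma>0$ and $2\le t<t_\star$. Then $\gamma<1$ by Proposition 1. Hölder's inequality and the inequality of arithmetic and geometric means give $w\in[0,1)$, depending only on $t$ and $t_\star$, such that
$$
\|a+g\|_{L^t}^2\le(1-w)\|a+g\|_{L^2}^2+w\|a+g\|_{L^{t_\star}}^2\le a^2+\Bigl(1-w+\frac w\gamma\Bigr)\|g\|_c^2.
$$
The last coefficient is less than $1/\gamma$, so $\sigma_{t,j}=1$ for all large $j$. ∎

### 4.2 Construction of Hard Models

In all the lower bounds $P=U$ and the model is well-specified. The idea is to give the model many short excursions, one of which fits a single observation extremely well.

Call $f\in\mathcal H(k)$ a *direction* if $\|f\|=1$ and $f=\mu_k(Q)-1$ for some probability distribution $Q$. Suppose a distribution $\tilde Q$ has $D:=\|\mu_k(\tilde Q)\|\ge\sqrt2$. By (2), mixing $\tilde Q$ with $U$ produces the direction
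$$
f=\frac{\mu_k(\tilde Q)-1}{\sqrt{D^2-1}},\qquad\text{and}\qquad f\ge\frac{\mu_k(\tilde Q)}D-1\quad\text{wherever }\mu_k(\tilde Q)\ge0. \tag{10}
$$
By Lemma 7, every direction has mean zero and variance at most $1$ under $U$. Chebyshev's inequality therefore gives, for each $i$,
$$
\mathbb P\Bigl(\sum_{i'\ne i}f(X_{i'})\ge-2\sqrt n\Bigr)\ge\frac34. \tag{11}
$$

Let $f_l=\mu_k(Q_l)-1$, for $l=1,\dots,N$, be directions, and let $M$ be an integer with $M^p\ge N$. Divide $[1/2,1]^p$ into $M^p$ equal cubes. Inside the $l$th cube place a rescaled copy $\varphi_l$ of a fixed smooth, non-negative bump, with maximum
$$
r:=\delta M^{-s}.
$$
Derivatives of order $i$ of $\sum_l\varphi_lf_l$ are $O(\delta M^{i-s})$. So, for a small $\delta=\delta(p,s)\le1/16$, this sum satisfies the bounds in **A1** with $1/2$ in place of $1$. When $s=1$ we may instead use tent functions in the maximum norm, and then $\delta=1/16$ works for every $p$.

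A *baseline* is a family of distributions $U_\theta\ge U/2$ that is affine in $\theta$, equals $U$ at some $\theta_\star\notin[1/2,1]^p$, and satisfies $D_k(U_\theta,U_\vartheta)\le|\theta-\vartheta|/2$. Write $b_\theta=\mu_k(U_\theta)-1$. Then
$$
P_\theta=U_\theta+\sum_l\varphi_l(\theta)(Q_l-U),\qquad h_\theta=b_\theta+\sum_l\varphi_l(\theta)f_l \tag{12}
$$
defines a family of probability distributions that satisfies **A1** and has $P_{\theta_\star}=U$.

**Lemma 8** (One observation misleads the estimator). *Suppose that $U(\max_lf_l\ge\Lambda)\ge0.9$ and $\int\sup_\theta|b_\theta|\,\mathrm dU\le1/2$. If $n\le r\Lambda/5$ then, with probability at least $2/5$, every minimiser of $F$ for the model (12) lies in $[1/2,1]^p$.*

*Proof.* Let $l$ be the first index maximising $f_l(X_1)$. This index is independent of the other observations, so (11) gives $P_nf_l\ge\Lambda/n-2$ with probability at least $0.9\times0.75$. By Markov's inequality, $\sup_\theta|P_nb_\theta|\le2$ with probability at least $0.75$. Both events hold with probability at least $2/5$.

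On these events $F\ge-4$ outside $[1/2,1]^p$. At the peak of $\varphi_l$ we have $\|h_\theta\|\le1$, and so $F\le1+4-2r(\Lambda/n-2)<-4$. ∎

The next lemma turns any failure of (3) into directions with high peaks. The function violating (3) need not be a kernel mean element, so the main task is to replace it by one.

**Lemma 9** (Directions with high peaks). *Let $t_\star<t<\infty$. There exist integers $m_0,j_0$, a set $G\subset\mathcal Y^{m_0}$ of probability $q\in(0,1)$, and $v>q^{-1/t}$, all independent of $d$, with the following property. Group the coordinates beyond $j_0$ into consecutive blocks of size $m_0$, and call a block* good *for $x$ if the restriction of $x$ to it lies in $G$. Then, for all sufficiently large $m$ and every set $\omega$ of $m$ blocks, there is a direction $f_\omega$ such that $f_\omega(x)\ge v^m/2$ whenever all blocks in $\omega$ are good for $x$.*

*Proof.* Since $t_\star<\infty$, we have $\gamma>0$. Work first in dimension $m_0$, with all weights equal to $\gamma$. As (3) fails at $t$, taking a tensor power gives a unit vector $h$ with $\|h\|_{L^t}=\zeta^{m_0}$, where $\zeta>1$ does not depend on $m_0$. After a change of sign, its positive part satisfies $\|h_+\|_{L^t}\ge\zeta^{m_0}/2$.

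Let $Q_0$ have density $\psi\propto h_+^{t-1}$, let $g=\mu_k(Q_0)/\|\mu_k(Q_0)\|$, and let $t'$ be the exponent conjugate to $t$. Then
$$
\|h_+\|_{L^t}\|\psi\|_{L^{t'}}=Q_0h\le\|\mu_k(Q_0)\|=Q_0g\le\|g_+\|_{L^t}\|\psi\|_{L^{t'}},
$$
so $\|g_+\|_{L^t}\ge\zeta^{m_0}/2$. On the other hand, $|g|\le(1+c_0)^{m_0/2}$. If $U(g\ge w)\le w^{-t}$ held for all $w>1$, integrating the tail would give
$$
\|g_+\|_{L^t}^t\le1+\tfrac12tm_0\log(1+c_0),
$$
which is false for large $m_0$. Fix such an $m_0$, and fix $w>1$ for which $G=\{g\ge w\}$ has probability $q>w^{-t}$. Since $\sigma_2=1$, we have $q\le w^{-2}<1$. Also $\|\mu_k(Q_0)\|>1$, since otherwise (2) would give $g=1$.

Choose $v\in(q^{-1/t},w)$ and $D_0\in(1,\|\mu_k(Q_0)\|)$. With $Q_0$ fixed, both $\mu_k(Q_0)(x)$ and $\|\mu_k(Q_0)\|^2$ are polynomials in the $m_0$ weights, with coefficients bounded uniformly in $x$. Since $\gamma_j\to\gamma$, we can choose $j_0$ so that, on every block and with the actual weights, $g\ge v$ on $G$ and $\|\mu_k(Q_0)\|\ge D_0$.

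Let $\tilde Q$ be the product of $Q_0$ on each block in $\omega$ and $\nu$ on all other coordinates. Kernel mean elements and their norms multiply over such products. Hence $D\ge D_0^m$, and $\mu_k(\tilde Q)(x)/D\ge v^m$ when all blocks in $\omega$ are good. For large $m$ we have $D\ge\sqrt2$ and $v^m\ge2$, and (10) gives the result. ∎

### 4.3 The Tractability Threshold

Here $c$, $B$, $p$, $s$ and the sequence of weights are fixed, and $\rho(\infty):=1/2$.

**Theorem 10** (Tractability threshold).

*(a) If $p/s<t_\star$ then, as $n\to\infty$,*
$$
\sup_de(n,d)=n^{-\rho(t_\star)+o(1)},\qquad\rho(t_\star)=\min\Bigl\{\frac12,\frac{t_\star-1}{t_\star+p/s}\Bigr\}.
$$

*(b) If $p/s=t_\star$ then*
$$
e(n,d)\le Cd\,n^{-1/4}\prod_{j\le d}(\gamma_j/\gamma)^{1/2}=\exp(o(d))\,n^{-1/4}.
$$

*(c) If $p/s>t_\star$ then there exist $\eta,\lambda>0$ with the following property. For every sufficiently large $d$, there is a model satisfying **A1** and **A3**, with $P=U$, such that for any choice of minimiser*
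$$
\mathbb P(\Delta_n\ge\eta)\ge2/5\qquad\text{for all }n\le\exp(\eta d).
$$
*For each of these models, $\sqrt n(\theta_n-\theta_\star)$ has a normal limit that does not depend on $d$.*

*Proof.* **Upper bound in (a).** Apply Theorem 5 and Lemma 7. If $t_\star=2$, take $t=2$. Otherwise let $t$ increase to $t_\star$.

**Upper bound in (b).** Take $t=t_\star$ and $\sigma=B\sigma_{t_\star}$. Since $p/t=s$, (9) gives $2^{-ls}\mathbb E[W_l]\le C\sigma(l+1)n^{-1/2}$. We also have
$$
\mathbb E[W_l]\le\mathbb E\|Z\|\le(1+c_0)^{d/2}n^{-1/2}.
$$
Use the first bound while $2^{ls}\le(1+c_0)^{d/2}$, and the second thereafter. This gives $\mathbb E[R_0]\le C\sigma d^2n^{-1/2}$. The claim follows from (8) with $L=0$ and Lemma 7.

**A linear baseline.** For $d\ge p$, let $\epsilon=1/(2p\sqrt{c_0})$ and $\theta_\star=(1/4,\dots,1/4)$, and define
$$
\frac{\mathrm dU_\theta}{\mathrm dU}(x)=1+\epsilon\sum_{j\le p}\bigl(\theta_j-\tfrac14\bigr)\phi(x_j). \tag{13}
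$$
Then $b_\theta=\epsilon\sum_{j\le p}\gamma_j(\theta_j-\frac14)\phi(x_j)$ and $\|b_\theta\|^2=\epsilon^2\sum_{j\le p}\gamma_j(\theta_j-\frac14)^2$. So (13) is a baseline, with $|b_\theta|\le1/2$ and
$$
\|b_\theta\|\ge2\lambda|\theta-\theta_\star|,\qquad\lambda:=\epsilon\sqrt{\gamma_p}/2.
$$
For the model (13) alone, $F$ is a strictly convex quadratic. Its unconstrained minimiser has coordinates $\frac14+(n\epsilon)^{-1}\sum_i\phi(X_{i,j})$, and hence $\sqrt n(\theta_n-\theta_\star)$ converges in distribution to $N(0,\epsilon^{-2}I)$. This proves the lower bound in (a) when $\rho(t_\star)=1/2$.

**Lower bound in (a) when $\rho(t_\star)<1/2$.** Fix $\rho'\in(\rho(t_\star),1/2)$. Choose $t>t_\star$ with $(t-1)/(t+\beta)<\rho'$, or equivalently
$$
(1+\rho'\beta)/t-1>-\rho', \tag{14}
$$
and apply Lemma 9. Put $M=\lceil n^{\rho'/s}\rceil$ and $N=M^p$, so that $r$ is of order $n^{-\rho'}$. Let $m$ be the largest integer with $\bar H:=nNq^m\ge8$. Then $v^m\ge(qnN/8)^{1/t}$, so (14) gives, for all large $n$,
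$$
\frac{v^m}{2n}-\frac2{\sqrt n}\ge r. \tag{15}
$$
Take $d$ large enough to contain $N$ disjoint sets $\omega_1,\dots,\omega_N$ of $m$ blocks each. Use the model (12) with $f_l=f_{\omega_l}$ and $U_\theta=U$.

Let $H$ count the pairs $(i,l)$ for which all blocks in $\omega_l$ are good for $X_i$. This count is binomial with mean $\bar H$. Let $H'$ count those pairs for which, in addition, $\sum_{i'\ne i}f_l(X_{i'})\ge-2\sqrt n$. By independence and (11), $\mathbb E[H']\ge3\bar H/4$. Since $H'\le H$, Cauchy–Schwarz gives
$$
\mathbb P(H'>0)\ge\frac{(3\bar H/4)^2}{\bar H+\bar H^2}\ge\frac12.
$$
On this event, (15) shows that $Y:=\max_lP_nf_l\ge r$.

The values of $h_\theta$ are exactly the elements $wf_l$ with $0\le w\le r$. For given $w$, the smallest value of $F$ is $w^2-2wY$, which is strictly decreasing on $[0,r]$. Thus every minimiser has $\Delta_n=r$, and $e(n,d)\ge r/2$. Letting $\rho'$ decrease to $\rho(t_\star)$ completes (a).

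**Lower bound in (c).** Apply Lemma 9 with $t=\beta$. Choose $q'\in(0,q)$ with $v(q')^{1/\beta}>1$, and let $\xi=(q-q')/2$. There are $J=\lfloor(d-j_0)/m_0\rfloor$ blocks, and we take $m=\lfloor\xi J\rfloor$.

With $U$-probability tending to $1$ as $d\to\infty$, a point $x$ has at least $(q-\xi)J$ good blocks. For such $x$, a uniformly random set of $m$ blocks is entirely good with probability at least
$$
\Bigl(\frac{(q-\xi)J-m}J\Bigr)^m\ge(q')^m.
$$
Let $M=\lceil(4(q')^{-m})^{1/p}\rceil$, and draw $N=M^p$ such sets independently. The probability that none is entirely good for $x$ is at most $\exp(-4)$. By Fubini's theorem, for large $d$ there is a deterministic choice of sets whose directions satisfy $U(\max_lf_l\ge\Lambda)\ge0.9$, with $\Lambda=v^m/2$.

Use these directions in (12), with the baseline (13). The height $r$ is of order $(q')^{m/\beta}$, so $r\Lambda$ is of order $(v(q')^{1/\beta})^m$, which grows exponentially in $d$. Moreover $r\to0$, and the bumps are supported where $|\theta-\theta_\star|\ge1/4$. Hence **A3** holds for large $d$, with $\lambda$ as above. Lemma 8 now gives $\Delta_n\ge\lambda/4$ with probability at least $2/5$, for all $n\le r\Lambda/5$.

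Finally, fix $d$ and let $n\to\infty$. By (5) and **A3**, $\theta_n\to\theta_\star$ in probability. The model agrees with (13) near $\theta_\star$, so the two estimators coincide with probability tending to $1$. The limit is therefore $N(0,\epsilon^{-2}I)$. ∎

For identifiable models with $s\ge1$ the transition is abrupt. Below the threshold, Theorem 6 and Lemma 7 give root-$n$ consistency uniformly in $d$. Above it, the normal approximation can fail until $n$ is exponentially large.

The failure in (c) is caused by the estimator, as a standard argument shows (Yatracos, 1985; Lugosi and Mendelson, 2019). Take an $n^{-1/2}$-net of a well-specified model, with $n^{O(1)}$ elements. For each normalised difference $f$ of their kernel mean elements, let $\hat f$ be a median-of-means estimate of $Pf$. Since $\sigma_2=1$, all these estimates are within $C\sqrt{\log(n)/n}$ of the truth with probability at least $1-1/n$, for large $n$. Select the element of the net minimising $\max_f|\hat f-P_\theta f|$. Comparing it with the element nearest to $P$ shows that its error is $O(\sqrt{\log(n)/n})$, uniformly in $d$.

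### 4.4 Extension to a Growing Number of Parameters

Our last result is uniform in $p$. It shows that, for Lipschitz models, the coordinates that count are those whose weights exceed a level of order $1/p$.

**Theorem 11** (Effective dimension for estimation). *Let $s=1$. There is a constant $C$, depending only on $c$ and $B$, such that for all weights and all $p,d,n$,*
$$
e(n,d)\le C\Bigl(\frac{p^2}n\Bigr)^{1/4}\exp\Bigl\{C\,S\Bigl(\frac1{Cp}\Bigr)\Bigr\},
$$
*while*
$$
e(n,d)\ge\frac1{20}\qquad\text{whenever}\qquad n\le\frac1C\exp\Bigl\{\frac1C\,S\Bigl(\frac Cp\Bigr)\Bigr\}.
$$

*Proof.* For the upper bound take $t=2p+1$ and $\sigma=B\sigma_t$, and put $y=\sigma p/\sqrt n$. Since $\kappa=1$, $K=2$ and $p/t<1/2$, (9) gives $\mathbb E[W_0]+\mathbb E[R_0]\le Cy$ with an absolute constant. The model has diameter at most $1$, so $\Delta_n\le1$. Thus (8) gives $\mathbb E[\Delta_n]\le C\sqrt y$, and part 4 of Lemma 7 completes the bound.

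For the lower bound, let $a=\|\phi\|_{L^1}$ and $\epsilon=\min\{a/4,c_0^{-1/2}\}$, and define
$$
\mathcal J=\Bigl\{j\le d:\gamma_j>\frac{16}{a\epsilon p}\Bigr\},\qquad S=\sum_{j\in\mathcal J}\gamma_j.
$$
Then $|\mathcal J|/p\le a\epsilon S/16$. We may assume that $S$ exceeds a large constant depending on $c$, since otherwise the stated range of $n$ is empty once $C$ is large.

For $z\in\{-1,1\}^{\mathcal J}$, let $\tilde Q_z$ have density $\prod_{j\in\mathcal J}(1+\epsilon z_j\phi(x_j))$. Then
$$
\mu_k(\tilde Q_z)(x)=\prod_{j\in\mathcal J}\bigl(1+\epsilon\gamma_jz_j\phi(x_j)\bigr),\qquad2\le D^2=\prod_{j\in\mathcal J}(1+\epsilon^2\gamma_j)\le\exp(a\epsilon S/4).
$$
Choosing $z_j$ to be the sign of $\phi(x_j)$, and using $\log(1+u)\ge u/2$ on $[0,1]$, gives
$$
\max_z\mu_k(\tilde Q_z)(x)\ge\exp\Bigl\{\frac\epsilon2\sum_{j\in\mathcal J}\gamma_j|\phi(x_j)|\Bigr\}.
$$
Under $U$ the sum has mean $aS$ and variance at most $S$, so it exceeds $aS/2$ with probability at least $0.9$. By (10), the corresponding $2^{|\mathcal J|}$ directions satisfy the first condition of Lemma 8 with $\Lambda=\exp(a\epsilon S/8)/2$.

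Use tent functions with $M=\lceil2^{|\mathcal J|/p}\rceil\le2\exp(a\epsilon S/16)$, so that $r=1/(16M)$ and
$$
r\Lambda/5\ge\exp(a\epsilon S/16)/320.
$$
Take the baseline $U_\theta=U+\theta_1(Q_1-U)/2$, with $\theta_\star=0$. Here $b_\theta=\theta_1f_1/2$, which satisfies the second condition of Lemma 8. On $[1/2,1]^p$ we have $\|h_\theta\|\ge1/4-r\ge1/8$. Hence $\mathbb E[\Delta_n]\ge\frac25\cdot\frac18$ for all $n\le r\Lambda/5$. ∎

When $p$ is so large that every weight exceeds $C/p$, both exponents are of order $\sum_{j\le d}\gamma_j$. The quantity that governs quasi Monte Carlo in (6) is therefore recovered in the limit of infinitely many parameters.

As an intermediate case, take $\gamma_j=j^{-b}$ with $0<b<1$. The logarithm of the sample size beyond which a small fixed error is guaranteed has order $\min\{d,p^{1/b}\}^{1-b}$, up to an additive $O(\log2p)$. For integration with a Korobov kernel the corresponding order is $d^{1-b}$.

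### 4.5 Related Work

The closest results are the finite-sample bounds of Briol et al. (2019, Theorem 1) and Chérief-Abdellatif and Alquier (2022, Theorem 3.1), of which (5) is an instance. They hold for every model and every $P$, but scale with $\sup_xk(x,x)^{1/2}$. The bounds of Dziugaite et al. (2015) and Ni and Huo (2024) take account of the complexity of a generator, but also rely on a bound for the kernel. Under our assumptions on the model and on $P$, Theorem 10 removes this exponential factor and determines how far it can be removed.

Oates (2022) proves consistency when $\int\sqrt{k(x,x)}\,\mathrm dP(x)$ is finite, and gives conditions for asymptotic normality. Theorems 5 and 6 do not require that integral to be finite. Briol et al. (2019) also study how the asymptotic variance depends on dimension in Gaussian models, and Theorem 10(c) shows that calculations of this type cannot by themselves establish tractability. For the different task of estimating the value of a kernel Stein discrepancy, Gogolashvili (2026) replaces a trace by a Hilbert–Schmidt norm. We are not aware of an earlier tractability threshold for minimum kernel discrepancy estimation.

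Several ingredients are classical. The condition $t>p/s$ is that of Kolmogorov's continuity criterion, and Lemmas 3 and 4 use standard truncation and chaining. That moments and complexity jointly determine the rate of least squares is familiar from heavy-tailed regression (Han and Wellner, 2019; Kuchibhotla and Patra, 2022). In our lower bounds, however, the noise cannot be chosen, since it is fixed by $k$ and $U$, and every element of the model must be a probability distribution. The tensorisation in Lemma 7 is due to Bonami (1970) and Beckner (1975). The passage between hypercontractivity and sets in product spaces goes back to Ahlswede and Gács (1976), and covering by random copies of a bad set is a device used by Stein (1961).

## 5 Open Research Directions

The results above locate the threshold and the exponent of convergence. The following questions are not settled here:

1. **The critical case.** For equal weights and $p/s=t_\star$, Theorem 10(b) gives a sample size polynomial in $d$. We do not know whether the dependence on $d$ can be removed. The subpolynomial factors in Theorem 10(a) are also undetermined.

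2. **Data far from the reference distribution.** The sharp results assume that $\mathrm dP/\mathrm dU$ is bounded independently of $d$. Theorem 5 extends to densities bounded in $L^u(U)$, by Hölder's inequality, at the cost of a smaller $t$. Distributions that become singular to $U$ as $d$ grows may call for a kernel that is centred using the data.

3. **Parameter-dependent kernels.** Stein kernels are centred under each $P_\theta$, but their empirical objective contains diagonal terms that depend on $\theta$. It would be interesting to know whether a similar threshold appears once these terms are removed.

## Appendix: Auxiliary Results

Three published inequalities were used in the main text.

**Theorem 12** (Smoothness of $L^t$). *Let $2\le t<\infty$ and $a\in\mathbb R$, and let $g\in L^t$ have mean zero on a probability space. Then $\|a+g\|_{L^t}^2\le a^2+(t-1)\|g\|_{L^t}^2$.*

*Proof.* This is a special case of Ricard and Xu (2016, Theorem 1). ∎

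**Theorem 13** (Sharp Sobolev inequality on the circle). *Let $2<t<\infty$. For $f\in L^2([0,1))$ with Fourier coefficients $\hat f(m)$,*
$$
\|f\|_{L^t}^2\le\sum_{m\in\mathbb Z}b_{|m|}|\hat f(m)|^2,\qquad b_0=1,\qquad b_m=\prod_{i=0}^{m-1}\frac{i+1-1/t}{i+1/t}.
$$

*Proof.* This is the dual form, on the circle, of the sharp Hardy–Littlewood–Sobolev inequality of Lieb (1983), in the spherical harmonic formulation of Beckner (1993). ∎

**Theorem 14** (Maximal form of Bernstein's inequality). *If $|f_l|\le y$ and $Pf_l^2\le\sigma^2$ for $l=1,\dots,N$, then*
$$
\mathbb E\max_{l\le N}|(P_n-P)f_l|\le\sigma\sqrt{\frac{2\log(2N)}n}+\frac{2y\log(2N)}{3n}.
$$

*Proof.* Combine Corollary 2.6 and Theorem 2.10 of Boucheron et al. (2013). ∎
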